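# How accurately does optimal transport align low-rank random graphs of differing sizes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compare two networks through their spectral embeddings, one must first rotate one embedding onto the other. Agterberg, Tang and Priebe choose the rotation by optimal transport and then run a kernel permutation test. We determine how accurate this rotation is. For generalized random dot product graphs of rank $d\ge3$ whose sizes have a limiting ratio other than one, the worst-case rate over fixed latent distributions is $n^{-1/\max(d,4)+o(1)}$, although the parameter is finite dimensional. A generic latent distribution attains this rate along a subsequence, and there the permutation test rejects a true null hypothesis with probability tending to one. For certain nearly symmetric stochastic blockmodels, the asymptotic type I error is at least one half. In contrast, entropic transport with any fixed regularization estimates the rotation at rate $n^{-1/2}$.

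## 1 Introduction

Networks recorded on different sets of individuals, such as the connectomes of two animals, come with no correspondence between their vertices. A standard way to compare them is to embed each adjacency matrix in $\mathbb R^d$ and apply a kernel two-sample test to the resulting point clouds (Gretton et al., 2012; Tang et al., 2017). Agterberg, Tang and Priebe (2020), henceforth ATP, extend this approach to low-rank models with negative and repeated eigenvalues. The two embeddings then differ by an unknown block-orthogonal matrix, which they estimate by minimizing a Wasserstein distance.

ATP bound the optimal *value* of this problem, and they show that the test has power whichever rotation is used. Its level depends on a different quantity, the error of the *minimizer*. A permutation test on $n$ points resolves discrepancies of order $n^{-1/2}$, so it reports any larger misalignment as a difference between the networks. We therefore ask:

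> Under the null hypothesis, how fast does the estimated rotation converge?

One might expect the rate $n^{-1/2}$. Empirical Wasserstein distances are large because of the gaps between sample points, and rotating a sample does not change those gaps. This expectation turns out to be false. Our contributions are the following.

- For every rank $d\ge3$ and every signature, the worst-case exponent of the alignment error is exactly $1/\max(d,4)$ when the sizes differ (Theorems 3.1 and 3.2). For equal sizes it is $1/4$ when $d\in\{3,4\}$, and at most $1/4$ in higher rank.
- For a generic fixed latent distribution, the type I error of the aligned permutation test has upper limit one (Corollary 3.3).
- Entropic regularization, held fixed, restores the rate $n^{-1/2}$ for every latent distribution (Theorem 3.4).
- In small perturbations of the blockmodel simulated by ATP, the type I error has lower limit at least $1/2$ (Theorem 4.1).

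The closest earlier results are Proposition 3.5 of ATP and Remark 9 of Zhang et al. (2024), which bound the optimal value from above and below. A lower bound on the value says nothing about the minimizer. Our lower bounds come from constructing optimal couplings exactly and showing that they carry a large net rotation. Section 3.3 gives further comparisons.

Section 2 describes the model and the test, and Section 3 states the main results. Section 4 treats blockmodels, Section 5 lists what remains open, and Appendix A contains the proofs.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. If $X\sim F$, then $\mathbf WF$ is the law of $\mathbf WX$. The quadratic Wasserstein distance is $d_2$, and $t_\pm=\max(\pm t,0)$. Positive constants $c,C$ may change between occurrences. "With high probability" means with probability tending to one.

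## 2 Preliminaries

Let $d=p+q$ with $p\ge1$, and let $\mathbf I_{p,q}=\mathrm{diag}(\mathbf I_p,-\mathbf I_q)$. Write $\mathbb O(p,q)$ for the group preserving this form, and $\mathbb B=\mathbb O(p,q)\cap\mathbb O(d)$ for the block-orthogonal group. A compactly supported law $F$ is *admissible* if $x^\top\mathbf I_{p,q}y\in[0,1]$ for all $x,y$ in its support.

**Definition 2.1** (Rubin-Delanchy et al., 2022). Draw $X_1,\dots,X_n$ independently from an admissible $F$. A symmetric matrix $\mathbf A$ is a *generalized random dot product graph*, $\mathbf A\sim\mathrm{GRDPG}(F,n,\alpha_n)$, if its entries $\mathbf A_{ij}$, $i\le j$, are conditionally independent Bernoulli variables with means $\alpha_nX_i^\top\mathbf I_{p,q}X_j$. Its *adjacency spectral embedding* is $\hat{\mathbf X}=\hat{\mathbf U}|\hat{\mathbf\Lambda}|^{1/2}$, formed from the $d$ eigenpairs of largest magnitude, with positive eigenvalues first.

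Call an admissible $F$ *canonical* if $\Delta=\mathbb EXX^\top$ is nonsingular and block diagonal, with blocks of sizes $p$ and $q$. Any admissible law with nonsingular $\Delta$ can be made canonical by an element of $\mathbb O(p,q)$, which leaves the graph distribution unchanged. We work with canonical laws throughout. Let $\mathcal C(R,\lambda)$ consist of those supported in $\{\|x\|\le R\}$ with $\Delta\succeq\lambda\mathbf I$.

### 2.1 The Aligned Test

Under the null hypothesis we observe independent graphs from $\mathrm{GRDPG}(F,n,\alpha_n)$ and $\mathrm{GRDPG}(F,m,\beta_m)$. Let $F_n,G_m$ be the empirical laws of their latent positions. Let $\hat F,\hat G$ be the empirical laws of the rows of their embeddings, divided by $\sqrt{\alpha_n}$ and $\sqrt{\beta_m}$ respectively.

**Definition 2.2.** A *transport alignment* is a sequence of random matrices $\hat{\mathbf W}\in\mathbb B$ such that, for some $c>0$,
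$$d_2(\hat F,\hat{\mathbf W}\hat G)\le\min_{\mathbf W\in\mathbb B}d_2(\hat F,\mathbf W\hat G)+n^{-1/4-c}.$$
An *entropic alignment* minimizes $T_\varepsilon(\hat F,\mathbf W\hat G)$ over $\mathbf W\in\mathbb B$, where
$$T_\varepsilon(\mu,\nu)=\min_\pi\Big\{\int\|x-y\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\Big\}$$
and $\pi$ ranges over couplings of $\mu$ and $\nu$.

Exact solutions of problem (3.1) in ATP are transport alignments. So are entropic alignments with $\varepsilon\le n^{-1/2-c}$, since $d_2^2\le T_\varepsilon\le d_2^2+\varepsilon\log n$ for these empirical laws.

For a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H$, put $\mathrm{MMD}(\mu,\nu)=\|\int\kappa(x,\cdot)\,d(\mu-\nu)(x)\|_{\mathcal H}$. The test statistic $U_{n,m}$ is the usual $U$-statistic version of $\mathrm{MMD}^2(\hat F,\hat{\mathbf W}\hat G)$. The *permutation test* pools the aligned points. Its $p$-value is the probability that a uniformly random split into groups of sizes $n$ and $m$ gives a statistic at least $U_{n,m}$.

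## 3 Rates of Alignment

The following assumptions hold throughout.

**Assumption 1.** The kernel is $\kappa(x,y)=\exp(-\|x-y\|^2/\sigma^2)$, with $\sigma$ fixed.

**Assumption 2.** The sizes $n$ and $m=m_n$ satisfy $n/m\to r\in(0,1]$. The sparsity factors are known, and $\min(n\alpha_n,m\beta_m)\ge n^{1/2+c}$ for some $c>0$.

Each embedding approximates $F$ after an unknown transformation in $\mathbb B$, given by Lemma A.1. All the procedures above are equivariant, so for the analysis we apply these transformations to $\hat F$ and $\hat G$ once and for all. The correct alignments then form the group $\mathrm{Sym}(F)=\{\mathbf W\in\mathbb B:\mathbf WF=F\}$, and we define
$$\mathrm{err}(\hat{\mathbf W})=\min_{\mathbf W\in\mathrm{Sym}(F)}\|\hat{\mathbf W}-\mathbf W\|_F.$$
Set $\gamma=1/\max(d,4)$. The upper bound follows readily from known Wasserstein rates.

**Theorem 3.1.** *For every canonical $F$, every transport alignment satisfies*
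$$\mathrm{err}(\hat{\mathbf W})=O_{\mathbb P}\big(n^{-\gamma}\sqrt{\log n}\big).$$

Our main result is that this exponent is sharp, even when $F$ may not depend on $n$. Let $\Omega$ be the closed ball with center $(1/2,0,\dots,0)$ and radius $1/8$. Every law on $\Omega$ is admissible. Fix a canonical law with support $\Omega$, and let $\mathcal P$ be the set of laws on $\Omega$ with the same second moment matrix. This set is compact under $d_2$. If one starts from the uniform law, all models in $\mathcal P$ have eigenvalue multiplicities $1$, $p-1$ and $q$.

**Theorem 3.2.** *Let $d\ge3$. Put $\gamma_*=\gamma$ if $r<1$, and $\gamma_*=1/4$ if $r=1$. For every $F$ in a dense $G_\delta$ subset of $\mathcal P$, there is a subsequence of sizes $n$ along which every transport alignment satisfies*
$$\mathbb P\big(\mathrm{err}(\hat{\mathbf W})\ge n^{-\gamma_*-\delta}\big)\to1\qquad\text{for every }\delta>0.$$

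**Corollary 3.3.** *For these $F$ and along these subsequences, the permutation $p$-value tends to zero in probability, although the null hypothesis is true.*

### 3.1 Interpretation

The same statements hold when the latent positions are observed, so they also apply to Wasserstein–Procrustes alignment of two independent Euclidean samples.

Here is an informal guide to the proof. An optimal coupling of $F_n$ and $G_m$ moves mass to correct sampling imbalances. If this motion has angular momentum $\tau$, a small rotation performs part of it for free and saves about $\tau^2$. We make $\tau$ large in two ways.

First, we place atoms on a tightly wound coil. Quadratic cost favors many short steps, so an imbalance of size $n^{-1/2}$ travels around every turn without jumping between turns. In three dimensions there is room for almost $n^{1/4}$ turns, which gives $\tau\approx n^{-1/4}$.

Second, when the sample sizes differ, the imbalance at a rarely sampled atom has a skewed distribution. Two neighboring atoms of unequal weight then move mass in a preferred direction on average. Almost $n$ such pairs, arranged in closed loops, give $\tau\approx n^{-1/d}$. This effect vanishes for equal sizes.

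### 3.2 Regularized Alignment

ATP introduce entropic regularization to speed up computation, and they suggest taking $\varepsilon$ small. For estimating the rotation it is better to keep $\varepsilon$ fixed.

**Theorem 3.4.** *Fix $\varepsilon>0$. For every canonical $F$, the entropic alignment satisfies $\mathrm{err}(\hat{\mathbf W})=O_{\mathbb P}(n^{-1/2})$. If $\varepsilon<\sigma^2/2$, then $nU_{n,m}=O_{\mathbb P}(1)$ uniformly over $F\in\mathcal C(R,\lambda)$.*

**Corollary 3.5.** *Let $\varepsilon<\sigma^2/2$ and $\omega_n\to\infty$. Use the entropic alignment and reject when $nU_{n,m}>\omega_n$. Uniformly over latent laws $F,G\in\mathcal C(R,\lambda)$, the rejection probability tends to zero when $F=G$, and to one when $\min_{\mathbf W\in\mathbb B}\mathrm{MMD}^2(F,\mathbf WG)\ge2\omega_n/n$.*

### 3.3 Relation to Previous Results

Alyakin et al. (2020) observe that the test of Tang et al. (2017) can be invalid for unequal sizes, because the two embeddings have different noise levels. Under our assumptions that effect is asymptotically negligible. The failure in Corollary 3.3 comes from the alignment.

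Minimum Wasserstein estimators are consistent under general conditions and have root-$n$ limits in one dimension (Bernton et al., 2019). Bellemare et al. (2017) point out that empirical Wasserstein gradients can be biased. Pal et al. (2025) study the population alignment problem. González-Sanz et al. (2026) and Kono (2026) study empirical transport potentials and functionals under regularity assumptions on the population laws. We know of no earlier sharp worst-case rate for the rotation. Our constructions build on the flow description of transport on finite spaces and trees, which also underlies the $n^{-1/4}$ limit theory of Sommerfeld and Munk (2018).

Theorem 3.4 rests on known ideas. Its proof uses an inequality of Feydy et al. (2019), together with a uniform form of the $O_{\mathbb P}(1/n)$ null behavior of the Sinkhorn divergence (Goldfeld et al., 2024). Kokot and Luedtke (2025) compare this divergence locally with a kernel norm. We prove the global bounds that we need in Lemma A.5.

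## 4 A Blockmodel Example

The distributions behind Theorem 3.2 are irregular, but the test also fails in simple models. Fix $K\ge2$ and distinct $a,b\in(0,1)$. Draw both graphs from the stochastic blockmodel with equally likely blocks and connectivity matrix
$$\mathbf B_t=(a-b)\mathbf I+b\mathbf 1\mathbf 1^\top+t\,\mathrm{diag}(1,\dots,K).$$
The null model in the first simulation of ATP has $K=3$, $a=0.4$, $b=0.8$ and $t=0$.

**Theorem 4.1.** *Suppose $n^{-1/2}\ll t_n\ll n^{-1/4}$. With any transport alignment and at any nominal level in $(0,1)$, the permutation test satisfies*
$$\liminf_{n\to\infty}\mathbb P(\text{reject})\ge1-\theta_K,$$
*where $\theta_K\le1/2$ depends only on $K$, and $\theta_K\to0$ as $K\to\infty$.*

In this range, transport matches the communities by their random sizes and ignores their connectivities, while the kernel statistic detects the resulting mismatch. The theorem includes $n=m$ and needs no subsequence. The test of Corollary 3.5 has vanishing type I error on the same models.

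## 5 Discussion

Unregularized transport can pass its full curse of dimensionality on to the rotation, and fixed regularization removes the loss. Several questions remain open.

For equal sizes and $d\ge5$, we only locate the exponent in $[1/d,1/4]$. We do not determine the rate for fixed laws of rank two, or for laws with smooth densities. Corollary 3.5 uses a diverging threshold, and we do not claim that the permutation test has exact level after entropic alignment.

Our results concern global or nearly global minimizers, and a local search may behave differently. ATP also use a variant that aligns the positive and negative coordinates separately. It coincides with the problem studied here when $q=0$.

## Appendix A Proofs of Main Results

We first state the technical results and deduce the theorems from them. Section A.3 contains the constructions, and Section A.4 proves the lemmas.

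Fix an integer $k>d/2+2$, and let $\|\cdot\|_*$ be the norm dual to the Sobolev space $H^k(\mathbb R^d)$. It is a Hilbert norm, in which $x\mapsto\delta_x$ is bounded and has bounded first and second derivatives. Moreover $\mathrm{MMD}(\mu,\nu)\le C\min\{\|\mu-\nu\|_*,d_2(\mu,\nu)\}$.

**Lemma A.1.** *Uniformly over $F\in\mathcal C(R,\lambda)$, after a random transformation of $\hat F$ by an element of $\mathbb B$,*
$$d_2(\hat F,F_n)=O_{\mathbb P}\big((n\alpha_n)^{-1/2}\big),\qquad\|\hat F-F\|_*=O_{\mathbb P}(n^{-1/2}),$$
*and with high probability $\hat F$ is supported in a fixed ball. The same holds for $\hat G$.*

**Lemma A.2.** *For each compactly supported $F$ there is $c>0$ such that $\mathrm{MMD}(F,\mathbf WF)\ge c\,\mathrm{err}(\mathbf W)$ for all $\mathbf W\in\mathbb B$.*

Define the *gain*
$$\Gamma(\mu,\nu)=d_2(\mu,\nu)-\min_{\mathbf W\in\mathbb B}d_2(\mu,\mathbf W\nu).$$
When $d\ge3$, two coordinates belong to the same block. Relabel the coordinates so that these are the second and third. Write $x\wedge y=x_2y_3-x_3y_2$, and call $\tau(\pi)=\int x\wedge y\,d\pi$ the *torque* of $\pi$.

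**Lemma A.3.** *Let $\mu,\nu$ be supported in $\{\|x\|\le R\}$.*

*(a) Every transport alignment satisfies*
$$R\|\hat{\mathbf W}-\mathbf I\|\ge\Gamma(\mu,\nu)-2d_2(\hat F,\mu)-2d_2(\hat G,\nu)-n^{-1/4-c}.$$

*(b) If $R=1$ and $\pi$ is an optimal coupling, then $2d_2(\mu,\nu)\,\Gamma(\mu,\nu)\ge\tau(\pi)^2$.*

**Proposition A.4.** *Let $d\ge3$ and $\delta>0$. For every $F^0$ in a dense subset of $\mathcal P$, there are laws $F^{(n)}\to F^0$ in $\mathcal P$ such that samples from $F^{(n)}$ satisfy $\Gamma(F_n,G_m)>n^{-\gamma_*-\delta}$ with high probability. Also, the laws with $\mathrm{Sym}(F)=\{\mathbf I\}$ are dense in $\mathcal P$.*

Finally, let $S_\varepsilon(\mu,\nu)=T_\varepsilon(\mu,\nu)-\frac12T_\varepsilon(\mu,\mu)-\frac12T_\varepsilon(\nu,\nu)$ be the Sinkhorn divergence.

**Lemma A.5.** *If $\varepsilon<\sigma^2/2$, then all probability measures $\mu,\nu$ on a fixed ball satisfy*
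$$c\,\mathrm{MMD}^2(\mu,\nu)\le S_\varepsilon(\mu,\nu)\le C\|\mu-\nu\|_*^2.$$

*Proof of Theorem 3.1.* By Theorem 1 of Fournier and Guillin (2015), uniformly over laws on a fixed ball,
$$\mathbb E\,d_2^2(F_n,F)\le Cn^{-2\gamma}\log n.\tag{A.1}$$
Comparing $\hat{\mathbf W}$ with the identity gives
$$d_2(F,\hat{\mathbf W}F)\le2d_2(\hat F,F)+2d_2(\hat G,F)+n^{-1/4}.$$
The right side is $O_{\mathbb P}(n^{-\gamma}\sqrt{\log n})$ by (A.1) and Lemma A.1. Now apply Lemma A.2. ∎

*Proof of Theorem 3.2.* For integers $l\ge1$ put
$$\mathcal U_l=\bigcup_{n\ge l}\Big\{F\in\mathcal P:\ \mathbb P_F\big(\Gamma(F_n,G_m)>n^{-\gamma_*-1/l}\big)>1-1/l\Big\}.$$
The gain is a continuous function of the sample points, so $\mathcal U_l$ is open by the portmanteau theorem. It is dense by Proposition A.4.

Taking powers shows that every nontrivial subgroup of $\mathbb B$ has an element with $\|\mathbf W-\mathbf I\|\ge1$. By compactness, the laws fixed by some such element form a closed set. Hence $\{F:\mathrm{Sym}(F)=\{\mathbf I\}\}$ is open, and it is dense by Proposition A.4. By Baire's theorem, its intersection with all the $\mathcal U_l$ is a dense $G_\delta$.

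For $F$ in this intersection, choose $n_l\ge l$ witnessing $F\in\mathcal U_l$. Lemmas A.1 and A.3(a) give
$$\mathrm{err}(\hat{\mathbf W})\ge\Gamma(F_n,G_m)-O_{\mathbb P}(n^{-1/4-c}).$$
Since $\gamma_*\le1/4$, the conclusion follows along $(n_l)$. ∎

### A.1 Proofs of Corollary 3.3 and Theorem 4.1

*Proof of Corollary 3.3.* Let $V=\mathrm{MMD}^2(\hat F,\hat{\mathbf W}\hat G)$, and let $V^*$ be the same quantity for a random split. The variance formula for sampling without replacement shows that $V^*$ has conditional mean at most $C/n$. For every split, the $U$-statistic differs from the squared MMD by at most $C/n$. Markov's inequality and Lemma A.1 therefore give
$$p\text{-value}\le\frac C{nV},\qquad\sqrt V\ge\mathrm{MMD}(F,\hat{\mathbf W}F)-O_{\mathbb P}(n^{-1/2}).\tag{A.2}$$
By Theorem 3.2 and Lemma A.2, $nV\to\infty$ in probability along the subsequence. ∎

*Proof of Theorem 4.1.* Take as latent positions the rows $x_1(t),\dots,x_K(t)$ of $|\mathbf B_t|^{1/2}\mathbf O_t$. Here the columns of $\mathbf O_t$ are orthonormal bases of the positive and negative spectral subspaces of $\mathbf B_t$, chosen smoothly for small $t$. The uniform law $F^t$ on these points lies in a fixed class $\mathcal C(R,\lambda)$.

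At $t=0$ the points form a regular simplex with squared edge length $2|a-b|$. Every permutation $\varsigma$ of the blocks preserves both $\mathbf B_0$ and $|\mathbf B_0|$, so it is induced by some $\mathbf W_\varsigma\in\mathbb B$.

We first show that, for small $t>0$ and all $\mathbf W\in\mathbb B$,
$$\mathrm{MMD}(F^t,\mathbf WF^t)\ge c\min(t,\|\mathbf W-\mathbf I\|).\tag{A.3}$$
By compactness it suffices to consider $\mathbf W$ near some $\mathbf W_\varsigma$. The map $(y_1,\dots,y_K)\mapsto\sum_i\kappa(y_i,\cdot)$ has injective derivative at distinct points, as one sees by taking Fourier transforms. It is thus locally bi-Lipschitz, and the left side of (A.3) is at least $c\max_i\|\mathbf Wx_i(t)-x_{\varsigma(i)}(t)\|$. If $\varsigma$ is the identity, this is at least $c\|\mathbf W-\mathbf I\|$, because the points form a basis. Otherwise it is at least $ct$, because $\mathbf W$ preserves the values $x_i^\top\mathbf I_{p,q}x_i=a+it$.

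Let $u,v$ be the vectors of empirical block proportions, and let $\mu,\nu$ put these weights on the points $x_i(0)$. By Lemma A.1 and $t_n\ll n^{-1/4}$, we have $d_2(\hat F,\mu)+d_2(\hat G,\nu)=o_{\mathbb P}(n^{-1/4})$. Also
$$d_2^2(\mu,\mathbf W_\varsigma\nu)=|a-b|\sum_i|u_{\varsigma(i)}-v_i|.$$
If $u_i,v_j>1/K>u_j,v_i$, transposing $i$ and $j$ lowers the sum by $2\min(u_i,v_j)-2\max(u_j,v_i)$.

The vectors $\sqrt n(u-\mathbf 1/K)$ and $\sqrt n(v-\mathbf 1/K)$ converge in law to positive multiples of $g-\bar g\mathbf 1$ and $g'-\bar g'\mathbf 1$, where $g,g'$ are independent standard Gaussian vectors and bars denote coordinate averages. Let $\theta_K$ be the probability that one of the sets $\{i:g_i>\bar g\}$ and $\{i:g'_i>\bar g'\}$ contains the other. When neither does, a transposition strictly lowers the limiting sum. Hence
$$\lim_{\delta\downarrow0}\liminf_n\mathbb P\big(\Gamma(\mu,\nu)\ge\delta n^{-1/4}\big)\ge1-\theta_K.$$
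Lemma A.3(a), (A.3), (A.2) and $t_n\gg n^{-1/2}$ now give the stated rejection probability.

Both sets are almost surely nonempty and proper. The first therefore cannot be nested with both the second and its complement. The symmetry $g'\mapsto-g'$ then gives $\theta_K\le1/2$. As $K\to\infty$, with high probability $|\bar g|,|\bar g'|<1$ and there are $i,j$ with $g_i,g_j'>1$ and $g_j,g_i'<-1$. Thus $\theta_K\to0$. ∎

### A.2 Proofs in Section 3.2

The quantity $T_\varepsilon(\mathbf W\hat G,\mathbf W\hat G)$ does not depend on $\mathbf W$, so an entropic alignment minimizes $S_\varepsilon(\hat F,\mathbf W\hat G)$. If $\varepsilon<\sigma^2/2$, Lemmas A.1 and A.5 give, uniformly over $\mathcal C(R,\lambda)$,
$$c\,\mathrm{MMD}^2(\hat F,\hat{\mathbf W}\hat G)\le S_\varepsilon(\hat F,\hat G)\le C\|\hat F-\hat G\|_*^2=O_{\mathbb P}(1/n).$$
Hence $nU_{n,m}=O_{\mathbb P}(1)$ and $\mathrm{MMD}(F,\hat{\mathbf W}F)=O_{\mathbb P}(n^{-1/2})$, and Lemma A.2 bounds the error. The alignment does not involve $\sigma$, so for general $\varepsilon$ we may bound the error using any auxiliary bandwidth with $\sigma^2>2\varepsilon$. This proves Theorem 3.4 and the null statement of Corollary 3.5.

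Under the stated alternatives, Lemma A.1 gives $\sqrt n\,\mathrm{MMD}(\hat F,\hat{\mathbf W}\hat G)\ge\sqrt{2\omega_n}-O_{\mathbb P}(1)$, which proves the power statement. ∎

### A.3 Proof of the Lower Bound (Proposition A.4)

#### A.3.1 Reduction to a flow problem

Call a law in $\mathcal P$ *flexible* if it has finite support in the interior of $\Omega$, and the matrices $xx^\top$ over its support affinely span the symmetric matrices. Any measure on $\Omega$ of sufficiently small mass can be added to a flexible law: a correspondingly small change of the original weights restores the total mass and second moments.

Flexible laws exist. The prescribed second moment matrix comes from a law of full support, so it is interior to the convex hull of $\{xx^\top:x\in\operatorname{int}\Omega\}$, and hence to the hull of finitely many such matrices. Flexible laws are also dense: mix a fine discretization of any $F\in\mathcal P$ with a small multiple of a flexible law, and correct the weights of the latter.

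Add to a flexible law $d$ linearly independent atoms of small mass, each with a norm shared by no other atom. The result has trivial symmetry group. This proves the last assertion of the proposition.

Now take a flexible law with support $S_0$, and let $e_1$ be the first coordinate vector. Choose interior points $o$ and $z_0=o+\ell e_1$, with $\ell>0$ and $o_1>x_1$ for all $x\in S_0$. Give both points small positive mass, and call the resulting flexible law $F^0$. Such laws are dense. Write $S=S_0\cup\{o,z_0\}$.

For small $\rho>0$, the half-ball
$$\mathcal N=\{z:\|z-z_0\|\le\rho,\ \langle z-z_0,e_1\rangle\ge0\}$$
lies in $\Omega$. Moreover, all $x\in S_0$ and $z\in\mathcal N$ satisfy $\langle x-o,z-o\rangle\le0$ and $\langle o-z_0,z-z_0\rangle\le0$. Thus
$$\|x-z\|^2\ge\|x-o\|^2+\|o-z\|^2,\qquad\|o-z\|^2\ge\|o-z_0\|^2+\|z_0-z\|^2.\tag{A.4}$$

We will choose a finite set $Z\subset\mathcal N$ containing $z_0$ and put total mass $o(1)$ on $Z\setminus\{z_0\}$. Correcting the weights on $S$ then defines $F^{(n)}\to F^0$ in $\mathcal P$. Write $\xi=F_n-G_m$.

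A *flow* is a nonnegative measure $j$ on pairs of points. Its cost is $\sum j(z,z')\|z-z'\|^2$, and $\tau(j)$ is its torque. Sending a negative amount means sending mass in the opposite direction. It suffices to construct, with high probability, a flow $j$ on $Z$ and a potential $\phi:Z\to\mathbb R$ with the following properties.

- **(F1)** The net outflow at every $z\ne z_0$ is $\xi(z)$.
- **(F2)** $\phi(z)-\phi(z')\le\|z-z'\|^2$ for all $z,z'$, with equality when $j(z,z')>0$.
- **(F3)** The gross outflow is at most $F_n(z)$ at every $z\ne z_0$, and is $o_{\mathbb P}(1)$ at $z_0$.

**Claim.** *Under (F1)–(F3), with high probability some optimal coupling of $F_n$ and $G_m$ has the same cost and torque as $j$, up to $O_{\mathbb P}(n^{-1/2})$.*

To see this, collapse $Z$ to $z_0$. Then $\xi$ becomes a signed measure on the fixed set $S$, with total variation $O_{\mathbb P}(n^{-1/2})$. Let $j'$ be a minimum-cost flow on $S$ with this net outflow. It is acyclic, so its entries are $O_{\mathbb P}(n^{-1/2})$.

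Linear programming duality gives a potential on $S$ satisfying (F2) for $j'$, which we shift to agree with $\phi$ at $z_0$. By (A.4), the combined potential satisfies (F2) for $j+j'$ on all of $S\cup Z$. The flow $j+j'$ has net outflow $\xi$ everywhere. By (F3), we can complete it to a coupling by putting the unused mass of $F_n$ on the diagonal. This coupling costs $\int\phi\,d\xi$, which by (F2) is a lower bound for every coupling. The claim follows.

#### A.3.2 A coil: exponent $1/4$ for $d\ge3$

For each $\chi\in(1/2,1)$ there is a curve $f=(\zeta,\varrho):[0,1]\to\mathbb R^2$ with
$$c|t-t'|^\chi\le\|f(t)-f(t')\|\le C|t-t'|^\chi,$$
namely a generalized von Koch curve (Assouad, 1983). After passing to a subarc, rescaling and translating, we may assume $\zeta\ge\zeta(0)$ and $1\le\varrho\le1.1$.

Choose $\chi'\in(2\chi/(2\chi+1),\chi)$; this interval is nonempty because $\chi>1/2$. Set $M=\lfloor\sqrt n/\log^2n\rfloor$ and $\omega=M^{-\chi'}$, and define
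$$y_i=\big(\zeta(i/M),\ \varrho(i/M)\cos i\omega,\ \varrho(i/M)\sin i\omega,\ 0,\dots,0\big),\qquad0\le i\le M.$$
Let $z_i=z_0+h(y_i-y_0)$, where the constant $h>0$ is small enough that all these points lie in $\mathcal N$. Give each of $z_1,\dots,z_M$ mass $1/(M\log n)$.

We first check that shortcuts along the coil do not pay:
$$\|y_{i+l}-y_i\|^2\ge\sum_{s=i}^{i+l-1}\|y_{s+1}-y_s\|^2.\tag{A.5}$$
The left side equals
$$\big\|f(\tfrac{i+l}M)-f(\tfrac iM)\big\|^2+4\varrho(\tfrac iM)\varrho(\tfrac{i+l}M)\sin^2(l\omega/2).$$
Since $\chi'<\chi$, each squared step is at most $1.3\omega^2$ for large $n$. If $l\ge2$ and $l\omega\le1$, the left side is at least $0.9l^2\omega^2\ge1.3l\omega^2$. If $l\omega>1$, it is at least
$$c(l/M)^{2\chi}\ge c\,l\omega^2M^{\chi'(2\chi+1)-2\chi},$$
and the last factor diverges. This proves (A.5).

Send $J_i=\xi(\{z_i,\dots,z_M\})$ from $z_i$ to $z_{i-1}$. This gives (F1). Let $\phi$ drop by the squared step length in the direction of each flow, choosing either direction when the flow is zero. Then (A.5) gives (F2).

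By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|J_i|=O_{\mathbb P}(n^{-1/2})$. By Chernoff's bound, $\min_iF_n(z_i)\ge\frac12n^{-1/2}\log n$ with high probability. This gives (F3). The squared steps have bounded sum by (A.5), so the Claim yields $d_2(F_n,G_m)=O_{\mathbb P}(n^{-1/4})$.

The torque is $\tau(j)=\int A\,d\xi$, where $A=0$ on $S$ and
$$A(z_i)=\sum_{l=1}^iz_l\wedge z_{l-1}=-h^2\sin\omega\sum_{l=1}^i\varrho(\tfrac lM)\varrho(\tfrac{l-1}M)+O(1).$$
Thus $|A|\le CM\omega$, and the variance of $A$ under $F^{(n)}$ is at least $c(M\omega)^2/\log n$. By Lyapunov's central limit theorem, with high probability
$$|\tau(j)|\ge\frac{M\omega}{\sqrt n\log n}\ge n^{-\chi/2}.$$
The Claim and Lemma A.3(b) give $\Gamma(F_n,G_m)\ge n^{1/4-\chi}/\log n$ with high probability. Taking $\chi$ close to $1/2$ proves the proposition whenever $\gamma_*=1/4$.

#### A.3.3 Pumps: exponent $1/d$ for $d\ge5$ and $r<1$

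Let $N$ be a power of two with $N^d\asymp n/\log^9n$. We build $Z$ around the lattice $\{0,\dots,N-1\}^d$ and place it in $\mathcal N$ by the map $v\mapsto z_0+hv$, where $h=\rho/(\sqrt dN)$. Distances and potentials are given in lattice units until the torque is computed.

**A spanning tree.** The *valuation* of a positive integer is the exponent of the largest power of two dividing it. Give zero the valuation $\log_2N$. The parent of a vertex $v\ne0$ is obtained by subtracting one from the coordinate of least valuation, with ties going to the lowest index. This defines a tree rooted at $0$. The *level* of $v$, and of the edge to its parent, is the second smallest valuation among its coordinates, counted with multiplicity. We use three properties.

1. Levels do not decrease toward the root, because a step leaves the $d-1$ largest valuations unchanged.
2. A path to the root can leave a dyadic cube of side $2^{l+1}$ only from its lowest corner, whose level exceeds $l$. Hence the descendants of a level-$l$ vertex lie in one such cube, and a path has at most $d2^{l+1}$ edges of level $l$. The cube contains at most $C2^{ld-i(d-1)}$ vertices of level $i\le l$.
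3. Every tree edge that meets a hyperplane $\{v_1=\text{an odd integer}\}$ is parallel to $e_1$, by the rule for ties.

Cut each level-$l$ edge into $M_l=2^l\lceil\log^2n\rceil$ equal steps. Give the child endpoint and each interior division point mass $2^{ld/2}n^{-1}\log^6n$. We call these points, together with the root, *tree atoms*.

**The pumps.** For each choice of an odd $v_1$ and of $v_4,\dots,v_d$, take the boundaries of the squares $[i,N-1-i]^2$, $0\le i<N/2$, in coordinates two and three. Orient them counterclockwise. On each of their lattice edges $v\to v'$, put atoms
$$a=\tfrac23v+\tfrac13v',\qquad b=\tfrac13v+\tfrac23v'$$
of masses $s/n$ and $t/n$, with constants $s,t>0$ chosen below. We call this pair a *pump*, and say that $a$ is attached to $v$ and $b$ to $v'$.

By property 2, the mass on and below a level-$l$ edge, including attached pump atoms, is at most
$$C2^{ld}\,\frac{\log^8n}n\sum_{i\le l}2^{i(2-d/2)}\le C2^{ld}\,\frac{\log^8n}n.\tag{A.6}$$
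Here we used $d\ge5$. In the same way, the total added mass is $O(N^dn^{-1}\log^8n)=o(1)$.

**The flow.** In each pump let $I=\mathrm{median}\{0,\xi(a),-\xi(b)\}$. Send the amounts
$$I-\xi(a),\qquad I,\qquad I+\xi(b)\tag{A.7}$$
along $v\to a$, $a\to b$ and $b\to v'$ respectively. Route all remaining imbalances to the root along the tree, one step at a time. This defines $j$ and gives (F1).

**Verification of (F2).** Set $\phi(0)=0$, and let $\phi$ drop by the squared step length in the direction of flow on each tree step, with either sign when the flow is zero. By property 2, on tree atoms
$$|\phi|\le\sum_{l\le\log_2N}d2^{l+1}/M_l=O(1/\log n).$$
Tree edges that meet are collinear or perpendicular, so (F2) holds for atoms on the same edge or on adjacent edges. Any other two tree atoms are at distance at least one, so it holds for them too.

The three numbers in (A.7) can be labeled so that one is nonnegative, one is nonpositive and one is zero. Assign the corresponding steps potential drops $1/9$, $-1/9$ and $\phi(v)-\phi(v')$. This defines $\phi(a)$ and $\phi(b)$ consistently, and gives (F2) on those three steps.

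It remains to compare a pump atom $x$, attached to $v$, with an atom $z$ outside its pump. Suppose $z$ lies on the line through $v$ parallel to $e_1$, or is also attached to $v$. Then $\|x-z\|^2\ge\|x-v\|^2+\|v-z\|^2$, and (F2) follows. In every other case, property 3 and the placement of the pumps give $\|x-z\|\ge2/3$, whereas $|\phi(x)-\phi(z)|\le2/9+o(1)<4/9$.

**Verification of (F3).** Replace the sample sizes by independent Poisson variables of means $n$ and $m$, keeping the weights $1/n$ and $1/m$. The counts at different atoms are now independent. The original model is recovered by conditioning on an event of probability at least $c/n$. It therefore suffices to obtain failure probabilities of order $e^{-c\log^2n}$.

At a pump atom $x$ the gross outflow is $\xi(x)_+\le F_n(x)$, by the definition of the median. All pump flows are at most $n^{-1}\log^2n$, with the required probability.

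The flow on a tree step is the sum of the imbalances at the tree atoms below it and the net amounts that pumps deliver to them. Its mean is zero, because the pumps are identically distributed and every vertex on a square has one incoming and one outgoing pump. After multiplication by $n$, the flow is a sum of independent terms. Each is a bounded multiple of a Poisson count, or a pump contribution with a uniformly bounded exponential moment. By (A.6), Bernstein's inequality and a union bound, all flows on level-$l$ edges are at most
$$C2^{ld/2}n^{-1}\log^5n,$$
simultaneously for all $l$, with the required probability.

By Chernoff's bound, every tree atom has empirical mass at least half its assigned mass. By property 1, the steps adjacent to an atom of level $l$ have level at most $l$. Since $\log^5n\ll\log^6n$, (F3) holds away from the root. At the root, the outflow is $O(N^{d/2}n^{-1}\log^5n)=o(1)$.

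**The mean flow through a pump.** Let $Q_s=P-rP'$, where $P,P'$ are independent Poisson variables of means $s$ and $s/r$. Define $Q_t$ similarly and independently. In the Poisson model,
$$n\,\mathbb EI\to\mathcal J(s,t):=\mathbb E\,\mathrm{median}\{0,Q_s,-Q_t\}.$$
Since $\mathbb EQ_t=0$,
$$\partial_s\mathcal J(0,t)=\mathbb E\,\psi(Q_t),\qquad\psi(x)=\min(1,x_-)-\min(1,x_+/r)+x.$$
We have $\psi(0)=\psi(1)=\psi(-r)=0$. Expanding the Poisson probabilities gives
$$\begin{aligned}\mathbb E\,\psi(Q_t)&=t^2\Big(\frac{\psi(2)}2+\frac{\psi(1-r)}r+\frac{\psi(-2r)}{2r^2}\Big)+O(t^3)\\&=-\frac{t^2}2\min\Big(1,\frac{1-r}r\Big)^2+O(t^3).\end{aligned}$$
Because $r<1$, we can fix first $t$ and then $s$ so that $\mathcal J(s,t)\ne0$.

**The torque.** As a signed flow,
$$j=\sum_z\xi(z)j_z+\sum_{\text{pumps }w}I_wj_w.$$
Here $j_z$ is the unit flow from $z$ to the root, and $j_w$ is the unit circulation that passes through the pump $w$ and returns along the tree. After scaling by $h$, these paths have bounded length, and hence bounded torque.

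In $\sum_wj_w$ the tree parts cancel, leaving a unit circulation around every square. Its torque is twice the sum of the enclosed areas, which is of order $h^2N^3N^{d-2}\asymp N^{d-1}$. Therefore
$$|\mathbb E\,\tau(j)|\asymp N^{d-1}/n\ge c\,n^{-1/d}\log^{-9}n.$$
Bernstein's inequality gives $|\tau(j)-\mathbb E\tau(j)|\le n^{-1/2}\log n$, with failure probability $e^{-c\log^2n}$.

Returning to fixed sample sizes, the Claim provides with high probability an optimal coupling whose torque has magnitude at least $n^{-1/d-o(1)}$. Lemma A.3(b) and (A.1) give $\Gamma(F_n,G_m)\ge n^{-1/d-o(1)}$ with high probability. This completes the proof of Proposition A.4. ∎

### A.4 Proofs of Auxiliary Lemmas

*Proof of Lemma A.1.* We follow the expansion of Rubin-Delanchy et al. (2022) and ATP, keeping track of uniformity. Put $D=n\alpha_n$ and $\eta^2=D^{-1}\log n$. Write $\mathbf P=\alpha_n\mathbf X\mathbf I_{p,q}\mathbf X^\top=\mathbf U\mathbf\Lambda\mathbf U^\top$ and $\mathbf E=\mathbf A-\mathbf P$.

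Since $\hat\Delta=\mathbf X^\top\mathbf X/n=\Delta+O_{\mathbb P}(n^{-1/2})$, the nonzero eigenvalues of $\mathbf P$ have magnitude of order $D$. The matrix Bernstein inequality gives $\|\mathbf E\|=O_{\mathbb P}(D\eta)$, and a second moment calculation gives $\|\mathbf U^\top\mathbf E\mathbf U\|=O_{\mathbb P}(1)$. With $\mathbf H=\mathbf U^\top\hat{\mathbf U}$, the Davis–Kahan theorem yields $\hat{\mathbf U}=\mathbf U\mathbf H+O_{\mathbb P}(\eta)$. Hence
$$\mathbf H^\top\mathbf H=\mathbf I+O_{\mathbb P}(\eta^2),\qquad\mathbf H\hat{\mathbf\Lambda}-\mathbf\Lambda\mathbf H=\mathbf U^\top\mathbf E\hat{\mathbf U}=O_{\mathbb P}(D\eta^2).$$
Read entrywise, these relations give $\mathbf H=\mathbf W_1+O_{\mathbb P}(\eta^2)$ for some $\mathbf W_1\in\mathbb B$, and $\mathbf H|\hat{\mathbf\Lambda}|^{-1/2}=|\mathbf\Lambda|^{-1/2}\mathbf W_1+O_{\mathbb P}(D^{-1/2}\eta^2)$. Substituting in $\hat{\mathbf X}=\mathbf A\hat{\mathbf U}|\hat{\mathbf\Lambda}|^{-1/2}\mathbf I_{p,q}$, we obtain
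$$\hat{\mathbf X}\mathbf W_1^\top=\mathbf U|\mathbf\Lambda|^{1/2}+\mathbf E\mathbf U|\mathbf\Lambda|^{-1/2}\mathbf I_{p,q}+O_{\mathbb P}(D^{1/2}\eta^2).$$

By the polar decomposition in $\mathbb O(p,q)$, we have $\mathbf U|\mathbf\Lambda|^{1/2}=\sqrt{\alpha_n}\,\mathbf Xe^{\mathbf L}\mathbf W_2$, where $\mathbf W_2\in\mathbb B$ and $\mathbf L$ is symmetric with zero diagonal blocks. The matrix $e^{\mathbf L}\hat\Delta e^{\mathbf L}$ is block diagonal, so $\mathrm{Tr}(\mathbf Le^{2\mathbf L}\hat\Delta)=0$. As $\Delta$ is also block diagonal,
$$\lambda\|\mathbf L\|\sinh(2\|\mathbf L\|)\le\mathrm{Tr}\big(\mathbf L\sinh(2\mathbf L)\Delta\big)=\mathrm{Tr}\big(\mathbf Le^{2\mathbf L}(\Delta-\hat\Delta)\big)\le d\|\mathbf L\|e^{2\|\mathbf L\|}\|\hat\Delta-\Delta\|.$$
It follows that $\|\mathbf L\|=O_{\mathbb P}(n^{-1/2})$. We have shown
$$\alpha_n^{-1/2}\hat{\mathbf X}\mathbf W_1^\top\mathbf W_2^\top=\mathbf Xe^{\mathbf L}+\mathbf E\mathbf V+\mathbf R.$$
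Here $\|\mathbf R\|_F=O_{\mathbb P}(\sqrt n\,\eta^2)=o_{\mathbb P}(1)$. The matrix $\mathbf V$ depends only on $\mathbf X$, and with high probability its rows have norm at most $C/D$.

The maximum degree is at most $CD$ with high probability, so all rows on the right are then bounded. A conditional second moment calculation gives $n^{-1}\|\mathbf E\mathbf V\|_F^2=O_{\mathbb P}(1/D)$, which proves the bound in $d_2$.

For $\|\cdot\|_*$, expand $x\mapsto\delta_x$ around the rows of $\mathbf Xe^{\mathbf L}$. The term linear in $\mathbf E$ is conditionally centered, with second moment at most $Cn^{-2}\cdot n^2\alpha_nD^{-2}=C/(nD)$. The quadratic remainder is $O_{\mathbb P}(1/D)$, and $\mathbf R$ contributes $o_{\mathbb P}(n^{-1/2})$. Finally, $\|e^{\mathbf L}F_n-F\|_*=O_{\mathbb P}(n^{-1/2})$. All these bounds are uniform over $\mathcal C(R,\lambda)$. ∎

*Proof of Lemma A.2.* Suppose $\mathrm{MMD}(F,\mathbf W_lF)/\mathrm{err}(\mathbf W_l)\to0$. After right multiplication by symmetries, we may assume that $\mathbf I$ is a nearest point of $\mathrm{Sym}(F)$ to $\mathbf W_l$. Since $\kappa$ is characteristic and $\mathbb B$ is compact, $\mathbf W_l\to\mathbf I$.

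Along a subsequence, $(\mathbf W_l-\mathbf I)/\|\mathbf W_l-\mathbf I\|_F$ converges to a unit element $\mathbf L$ of the Lie algebra of $\mathbb B$, orthogonal to the Lie algebra of $\mathrm{Sym}(F)$. The mean embedding of $e^{t\mathbf L}F$ has derivative zero at $t=0$. By rotation invariance of $\kappa$, its derivative vanishes for all $t$. Thus $e^{t\mathbf L}\in\mathrm{Sym}(F)$ for all $t$, a contradiction. ∎

*Proof of Lemma A.3.* For (a), the functions $\mathbf W\mapsto d_2(\hat F,\mathbf W\hat G)$ and $\mathbf W\mapsto d_2(\mu,\mathbf W\nu)$ differ by at most $d_2(\hat F,\mu)+d_2(\hat G,\nu)$. The second is $R$-Lipschitz. Comparing its values at $\hat{\mathbf W}$ and $\mathbf I$ gives the claim.

For (b), let $s=\int(x_2y_2+x_3y_3)\,d\pi$, $\tau=\tau(\pi)$ and $u=(s^2+\tau^2)^{1/2}\le1$. Keeping $\pi$ fixed, the best rotation in coordinates two and three lowers the cost by $2(u-s)\ge u^2-s^2=\tau^2$. Hence $d_2^2(\mu,\nu)-\min_{\mathbf W}d_2^2(\mu,\mathbf W\nu)\ge\tau^2$. Now factor the difference of squares. ∎

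*Proof of Lemma A.5.* We use entropic duality (see Feydy et al., 2019):
$$T_\varepsilon(\mu,\nu)=\max_{f,g}\int f\,d\mu+\int g\,d\nu-\varepsilon\Big(\iint e^{(f(x)+g(y)-\|x-y\|^2)/\varepsilon}d\mu\,d\nu-1\Big).$$
Maximizers can be chosen to satisfy $f=\mathcal T_\nu g$ and $g=\mathcal T_\mu f$ everywhere, where
$$\mathcal T_\nu g(x)=-\varepsilon\log\int e^{(g(y)-\|x-y\|^2)/\varepsilon}d\nu(y).$$
When $\mu=\nu$, one may take $f=g=:f_\mu$.

*Lower bound.* Let $K(x)=e^{-\|x\|^2/\varepsilon}$, and write $\|\cdot\|_K$ for the associated kernel norm on measures. Put $\tilde\mu=e^{f_\mu/\varepsilon}\mu$ and $\tilde\nu=e^{f_\nu/\varepsilon}\nu$. Then $\mu=(K*\tilde\mu)\tilde\mu$ and $\|\tilde\mu\|_K=1$, and likewise for $\nu$. Since $K$ is bounded below on bounded sets, $\tilde\mu$ and $\tilde\nu$ have bounded mass. As in Feydy et al., the trial pair $(f_\mu,f_\nu)$ gives
$$S_\varepsilon(\mu,\nu)\ge\tfrac\varepsilon2\|\tilde\mu-\tilde\nu\|_K^2.$$
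Now decompose
$$\mu-\nu=(K*\tilde\mu)(\tilde\mu-\tilde\nu)+\big(K*(\tilde\mu-\tilde\nu)\big)\tilde\nu.$$
A Gaussian integral shows that $x\mapsto e^{\mathrm i\langle w,x\rangle}K(x-y)$ has norm $e^{\varepsilon\|w\|^2/4}$ in the complex Hilbert space of $K$, for every $y$. Therefore
$$\Big|\int e^{\mathrm i\langle w,x\rangle}d(\mu-\nu)\Big|\le Ce^{\varepsilon\|w\|^2/4}\|\tilde\mu-\tilde\nu\|_K.$$
Square this and integrate against the spectral density of $\kappa$, which is proportional to $e^{-\sigma^2\|w\|^2/4}$. The integral converges because $\varepsilon<\sigma^2/2$, and the lower bound follows.

*Upper bound.* Let $(f,g)$ be optimal for $(\mu,\nu)$, normalized by $f(0)=0$, and put $u=f-g$. Using this pair as a trial pair for $(\mu,\mu)$ and for $(\nu,\nu)$ gives
$$S_\varepsilon(\mu,\nu)\le\tfrac12\int u\,d(\mu-\nu).\tag{A.8}$$
Work on a slightly larger ball. There the formula for $\mathcal T$ bounds $f$, $g$ and their derivatives of each order, uniformly in $\mu,\nu$. Write
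$$u=(\mathcal T_\nu g-\mathcal T_\nu f)+(\mathcal T_\nu f-\mathcal T_\mu f).$$
The second term has $C^k$ norm at most $C\|\mu-\nu\|_*$, since the integrands defining it are uniformly smooth and bounded below.

Differentiating along the segment from $f$ to $g$ expresses the first term as $\int u(y)h(x,y)\,d\nu(y)$. Here $h(x,\cdot)\ge c$ is a probability density with respect to $\nu$, with bounded derivatives in $x$. This term thus has oscillation at most $(1-c)\operatorname{osc}u$, and its derivatives of orders $1$ to $k$ are at most $C\operatorname{osc}u$.

We conclude first that $\operatorname{osc}u\le C\|\mu-\nu\|_*$, and then that $\|u-u(0)\|_{C^k}\le C\|\mu-\nu\|_*$. Multiplying $u-u(0)$ by a smooth cutoff and applying (A.8) completes the proof. ∎

## References

Agterberg, J., Tang, M. and Priebe, C. (2020). Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828.

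Alyakin, A., Agterberg, J., Helm, H. and Priebe, C. (2020). Correcting a nonparametric two-sample graph hypothesis test for graphs with different numbers of vertices. arXiv:2008.09434.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111.

Bellemare, M. et al. (2017). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Bernton, E., Jacob, P., Gerber, M. and Robert, C. (2019). On parameter estimation with the Wasserstein distance. *Inf. Inference* 8.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Goldfeld, Z., Kato, K., Rioux, G. and Sadhu, R. (2024). Limit theorems for entropic optimal transport maps and Sinkhorn divergence. *Electron. J. Stat.* 18.

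González-Sanz, A., Mordant, G. and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13.

Kokot, A. and Luedtke, A. (2025). Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.

Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

Pal, S., Sen, B. and Wong, T.-K. L. (2025). On the Wasserstein alignment problem. arXiv:2503.06838.

Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.

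Tang, M., Athreya, A., Sussman, D., Lyzinski, V. and Priebe, C. (2017). A nonparametric two-sample hypothesis testing problem for random graphs. *Bernoulli* 23.

Zhang, Z., Goldfeld, Z., Mroueh, Y. and Sriperumbudur, B. (2024). Gromov–Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.* 52. Numbering follows arXiv:2212.12848.
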